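\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\CalL}{\mathcal L}
\newcommand{\CalD}{\mathcal D}
\newcommand{\CalN}{\mathcal N}
\newcommand{\CalR}{\mathcal R}
\newcommand{\BK}{\mathbf K}
\newcommand{\BZ}{\mathbf Z}
\newcommand{\Es}{E^{\mathrm s}}
\newcommand{\En}{E^{\mathrm n}}
\allowdisplaybreaks

\title{Kernel Packets on Every Design:\\ Optimal Sparsity and the Cost of Good Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel packets (KPs) are locally supported combinations of covariance functions that make exact Gaussian process regression sparse. The main theorem of Ding, Tuo and Zou asserts that a stochastic differential equation (SDE) of order $m$ has a minimal KP basis built on windows of $2m+1$ consecutive points. We show that banded KP bases exist for almost every design, but not for every design, and we prove a replacement that has no exceptions. For every linear state space model of dimension $m$ and every design with nonsingular covariance matrix, we construct in $O(m^2n)$ operations a basis with at most $2m$ members nonzero at each point. We also construct an orthonormal basis with $O(m\log(n/m))$ members nonzero at each point. We then determine the whole trade-off between these extremes. For every SDE of order $m$, every noise level and every large quasi-uniform design, the least overlap of a basis whose Gram matrix has condition number at most $\kappa$ is of order
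\[
m+\frac{m^2\log n}{m+\log\kappa},
\]
with constants depending only on the mesh ratio.
\end{abstract}

\section{Introduction}

Exact Gaussian process (GP) regression on $n$ points works in the span of the functions $K(\cdot,t_1),\dots,K(\cdot,t_n)$. These usually have global support, so their Gram matrix is dense. The kernel packet (KP) method replaces them by a locally supported basis of the same space. It was introduced for half-integer Mat\'ern kernels by Chen, Ding and Tuo \cite{CDT}. Ding, Tuo and Zou \cite{DTZ} extended it to linear stochastic differential equations (SDEs) of order $m$, using state space (SS) models. Their main theorem states that an $O(m^3n)$ algorithm on windows of $2m+1$ consecutive points gives a minimal KP system. From this they deduce that $O(1)$ basis functions are nonzero at each point and that the resulting banded matrices are invertible.

Two questions remain. The first is for which models and designs such a sparse basis exists. We show that the statement in \cite{DTZ} needs a further hypothesis: for a damped oscillator there are designs on which no KP basis is banded. The second is how well conditioned a sparse basis can be, since invertibility gives no bound on the condition number.

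We answer both in terms of the \emph{overlap}, the number of basis functions that are active at a point. Our contributions are as follows.
\begin{enumerate}
\item For arbitrary linear SS models and arbitrary designs, we construct in $O(m^2n)$ operations a basis of overlap at most $2m$. It minimizes the overlap at all locations simultaneously. For an SDE it contains every irreducible two-sided KP, and it is banded for almost every design.
\item In the same generality, we construct a basis of overlap $O(m\log(n/m))$ whose Gram matrix, with observation noise included, is the identity.
\item For every SDE on quasi-uniform designs, we determine the least overlap compatible with any given condition number. The upper and lower bounds match uniformly in the order $m$, the condition number and the noise level. The lower bound applies to all bases of the space.
\end{enumerate}

\subsection{Literature review}

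Linear-time inference for one-dimensional SS models is available through Kalman smoothing \cite{HS} and semiseparable matrix algorithms \cite{FM,Pal}. Our results concern the basis, and we claim no speed-up over those solvers. Through the correspondence between GPs and splines \cite{KW}, KPs are generalized B-splines. The classical theory of these assumes a Chebyshev property or a fine mesh \cite{Sch}.

Our first construction adapts two known ideas: minimal-span generator matrices from coding theory \cite{For,KS}, and the turnback method for sparse null bases \cite{Ber}. In particular, the principle that distinct first indices and distinct last indices force minimality comes from coding theory.

Our second construction follows the recursive scheme of multiwavelets \cite{ABCR} and samplets \cite{HM}, with orthogonality taken in an energy inner product as for gamblets \cite{Owh}. Orthonormal bases of logarithmic overlap are known for scalar Gauss--Markov kernels, which is the case $m=1$ without noise \cite{DTS,ZTT}. There are related expansions of the full state of a vector Gauss--Markov process \cite{TT}.

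The closest lower bound we know is that of Cheon and Shader \cite{CS}: an orthogonal matrix with a full row has at least order $n\log n$ nonzero entries. Summing a cost over scales, as we do, is also used in \cite{LMW} for a different problem on factorizations of the prefix-sum matrix. We know of no earlier matching bounds on overlap against condition number for KP bases.

\section{Preliminaries}

Let $y$ be a centered GP on $[t_0,T]$ with kernel $K$. A \emph{design} is a sequence $t_1<\dots<t_n$ in $(t_0,T)$. We put $t_{n+1}=T$ and call $(t_k,t_{k+1})$ \emph{gap $k$}, for $0\le k\le n$. The \emph{mesh ratio} is the length of the longest gap divided by that of the shortest.

We assume throughout that $\BK=[K(t_i,t_j)]$ is nonsingular, which says that the functions $K(\cdot,t_i)$ are linearly independent. The data $\BZ$ are the values $y(t_i)$ plus independent $N(0,\sigma^2)$ errors, with $\sigma\ge0$. For $a,b\in\R^n$ we write
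\[
\phi_a=\sum_{i=1}^n a_iK(\cdot,t_i),\qquad
\langle a,b\rangle=a^\top(\BK+\sigma^2I)b,\qquad \|a\|^2=\langle a,a\rangle .
\]
Orthogonality in $\R^n$ always refers to this inner product. The Euclidean norm is $|\cdot|$.

\subsection{State space models}

An \emph{SS model of dimension $m$} is
\begin{equation}\label{eq:SS}
\mathrm dz=F(t)z\,\mathrm dt+L(t)\,\mathrm dW,\qquad y(t)=H(t)z(t),\qquad z(t)\in\R^m .
\end{equation}
Here $W$ is a standard Brownian motion of any dimension, $F$ is integrable, $L$ is square integrable, and $H(t)$ is any row vector. The initial state $z(t_0)\sim N(0,\Sigma_0)$ is independent of $W$, and $\Sigma_0$ may be singular.

An \emph{SDE of order $m$} is
\begin{equation}\label{eq:SDE}
\CalL y:=y^{(m)}+c_{m-1}(t)y^{(m-1)}+\dots+c_0(t)y=\dot W,
\end{equation}
with bounded measurable coefficients. It is the special case of \eqref{eq:SS} with $z=(y,y',\dots,y^{(m-1)})$. For an SDE, $\BK$ is always nonsingular (Lemma~\ref{lem:ode}).

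Let $U'=FU$ with $U(t_0)=I$, and define
\[
\Sigma(t)=\Sigma_0+\int_{t_0}^tU^{-1}LL^\top U^{-\top}\,\mathrm ds,\qquad
p=U^\top H^\top,\qquad q=\Sigma p .
\]
Since $z(t)=U(t)\bigl(z(t_0)+\int_{t_0}^tU^{-1}L\,\mathrm dW\bigr)$, we have
\begin{equation}\label{eq:pq}
K(s,t)=q(s)^\top p(t)\qquad(s\le t).
\end{equation}
Operation counts are in exact arithmetic, with the values of $p$ and $q$ given.

\subsection{Definition of kernel packets}

The \emph{state} of $a\in\R^n$ on gap $k$ is $x_k(a)=(\alpha_k,\beta_k)\in\R^{2m}$, where
\[
\alpha_k=\sum_{i\le k}a_iq(t_i),\qquad \beta_k=\sum_{i>k}a_ip(t_i).
\]
Let $\zeta_a(t)=\operatorname{Cov}\bigl(z(t),\sum_ia_iy(t_i)\bigr)$. For an SDE, its components are $\phi_a$ and the first $m-1$ derivatives of $\phi_a$. On $[t_k,t_{k+1}]$,
\begin{equation}\label{eq:local}
\phi_a=p^\top\alpha_k+q^\top\beta_k,\qquad \zeta_a=U(\alpha_k+\Sigma\beta_k).
\end{equation}
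We call $a$ \emph{active} on gap $k$ if $x_k(a)\ne0$. Both $\phi_a$ and $\zeta_a$ vanish on the closure of an inactive gap. For an SDE the converse holds: $\phi_a$ has only finitely many zeros in an active gap (Lemma~\ref{lem:ode}).

\begin{definition}
A \emph{basis} is an invertible $n\times n$ matrix $A$, identified with the functions $\phi_a$ given by its rows. Let $w_k(A)$ be the number of rows active on gap $k$. The \emph{overlap} and the \emph{mean overlap} are
\[
w(A)=\max_kw_k(A),\qquad \bar w(A)=\sum_{k=0}^n\frac{t_{k+1}-t_k}{T-t_0}\,w_k(A).
\]
The \emph{Gram matrix} is $G=A(\BK+\sigma^2I)A^\top$, and the \emph{condition number} is $\kappa(A)=\lambda_{\max}(G)/\lambda_{\min}(G)$.
\end{definition}

The matrix $G$ is the one whose inverse gives the posterior variance in \cite[Algorithm~2]{DTZ}.

We also need the terminology of \cite{CDT,DTZ}. A (two-sided) \emph{KP} on $t_l,\dots,t_r$ is a nonzero combination of $K(\cdot,t_l),\dots,K(\cdot,t_r)$ that vanishes outside $(t_l,t_r)$. It is \emph{irreducible} if no KP remains possible after $t_l$ or $t_r$ is removed, and it does not vanish identically on its first or its last gap. In a \emph{KP system of degree $2\mu+1<n$}, the $i$th function uses only the points $t_j$ with $|j-i|\le\mu$. It vanishes on $[t_0,t_{i-\mu}]$ if $i>\mu$, and on $[t_{i+\mu},T]$ if $i<n-\mu$.

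\section{Kernel Packets for State Space Models}

\subsection{Kernel packets from SS models}

The hypothesis of the main theorem of \cite{DTZ} is that $\CalL$ has $m$ bounded, linearly independent fundamental solutions. This does not guarantee that fixed windows work.

\begin{proposition}\label{prop:counter}
Let $y$ be the stationary solution of $y''+2y'+2y=\dot W$ on $[0,n\pi]$, with $n\ge6$. Take $t_1=\pi/2$ and $t_k=(k-1)\pi$ for $2\le k\le n$. Then no KP system of any degree $2\mu+1<n$ is a basis. Moreover, no KP on five consecutive points among $t_2,\dots,t_n$ is irreducible.
\end{proposition}

\begin{proof}
Here $K(s,t)=f(s-t)$ with $f(u)=\frac18e^{-|u|}(\cos u+\sin|u|)$, and $f'(u)=-\frac14e^{-|u|}\sin u$. Hence $\phi_a'(t_n)=a_1f'(t_n-t_1)$, which is nonzero if $a_1\neq0$. Every basis has a row with $a_1\ne0$. In a KP system that row has index at most $\mu+1<n-\mu$, so its function vanishes on $[t_n,T]$. This is a contradiction.

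For the second claim, note that $f(u+\pi)=-e^{-\pi}f(u)$ for $u\ge0$, and that $f$ is even. So the coefficients $(1,2\cosh\pi,1)$ give a KP on any three consecutive multiples of $\pi$.
\end{proof}

The fundamental solutions $e^{-t}\cos t$ and $e^{-t}\sin t$ are bounded, so the example satisfies the hypothesis in \cite{DTZ}. The proof there uses a P\'olya factorization, which requires $\CalL$ to be disconjugate.

We therefore let the design determine the windows. Put $v_k=(q(t_k),-p(t_k))\in\R^{2m}$ for $1\le k\le n$, so that
\begin{equation}\label{eq:step}
x_k(a)-x_{k-1}(a)=a_kv_k .
\end{equation}
To handle the two ends, let $v_{1-m},\dots,v_0$ be the standard basis of $\{0\}\times\R^m$, and let $v_{n+1},\dots,v_{n+m}$ be that of $\R^m\times\{0\}$. Each $a\in\R^n$ extends uniquely to a \emph{relation}, that is, a vector $(a_j)_{j=1-m}^{n+m}$ with $\sum_ja_jv_j=0$. Since $\alpha_0=0$ and $\beta_n=0$, the extension satisfies
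\begin{equation}\label{eq:partial}
x_k(a)=\sum_{j\le k}a_jv_j\qquad(0\le k\le n).
\end{equation}

\subsection{Algorithm and main theorem}

\begin{algo}\label{alg}
Start with $B=\emptyset$. For $k=1-m,\dots,n+m$, do the following.
\begin{enumerate}
\item If $v_k\notin\operatorname{span}\{v_j:j\in B\}$, add $k$ to $B$.
\item Otherwise write $v_k=\sum_{j\in B}b_jv_j$ and output the relation $v_k-\sum_{j\in B}b_jv_j=0$. Let $l$ be the smallest index with $b_l\ne0$, and replace $l$ by $k$ in $B$.
\end{enumerate}
Return the matrix $A$ whose rows are the outputs, restricted to the indices $1,\dots,n$.
\end{algo}

\begin{theorem}[Main Theorem]\label{thm:main}
Consider any SS model \eqref{eq:SS}, any design with $n\ge2m$ and $\BK$ nonsingular, and any $\sigma\ge0$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} returns a basis $A$ in $O(m^2n)$ operations. Each row has at most $2m+1$ nonzero entries and is active on a run of consecutive gaps. Moreover $w(A)\le2m$, and
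\[
w_k(A)\le w_k(A')\quad\text{for every gap $k$ and every basis $A'$.}
\]
For an SDE, $A$ contains every irreducible two-sided KP up to a scalar. For an SDE and Lebesgue-almost every design with $n>2m+1$, it is a KP system of degree $2m+1$ whose two-sided members are irreducible.

\item[(b)] There is a basis with $G=I$ and overlap at most $2m\lceil\log_2(2n/m)\rceil$. It can be computed in $O(m^2n\log(n/m))$ operations.

\item[(c)] For each $\rho\ge1$ there are constants $c_\rho,C_\rho>0$, depending only on $\rho$, with the following property. Suppose that the model is an SDE on $[0,1]$, that the mesh ratio is at most $\rho$, and that $n\ge n_0$, where $n_0$ depends only on $m$, $\rho$ and $\max_j\|c_j\|_\infty$. Then for every $\kappa\ge1$,
\[
c_\rho\Bigl(m+\frac{m^2\log n}{m+\log\kappa}\Bigr)
\le\min_{\kappa(A)\le\kappa}\bar w(A)
\le\min_{\kappa(A)\le\kappa}w(A)
\le C_\rho\Bigl(m+\frac{m^2\log n}{m+\log\kappa}\Bigr),
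\]
where the minima are over all bases.
\end{enumerate}
\end{theorem}

\begin{remark}
Any compact interval reduces to $[0,1]$ by rescaling $t$ and $y$. In the setting of (c), the theorem has three consequences for large $n$.
\begin{enumerate}
\item Every basis of overlap at most $2m$ has $\kappa(A)\ge n^{cm}$, with $c=c(\rho)>0$. This includes the bases of \cite{CDT,DTZ} under any scaling of their members.
\item For each $\varepsilon>0$, the condition number $n^\varepsilon$ is attainable with overlap $O(m+m^2/\varepsilon)$, which does not grow with $n$. This order is optimal.
\item A bounded condition number requires overlap of order $m\log n$. So (b) has the optimal order in both $m$ and $n$.
\end{enumerate}
\end{remark}

Parts (a) and (b) are proved in Appendix~\ref{app:A}, and part (c) in Appendix~\ref{app:B}.

\section{More Kernel Packets}

Apart from the assertions about SDEs, the proofs of (a) and (b) use only \eqref{eq:pq} and the positive definiteness of $\BK$. They therefore cover combined kernels. Suppose that $K_1$ and $K_2$ have the form \eqref{eq:pq}, with dimensions $m_1$ and $m_2$. Stacking the vectors $p$ and $q$ shows that $K_1+K_2$ has this form with $m=m_1+m_2$. Taking Kronecker products shows the same for $K_1K_2$ with $m=m_1m_2$. The resulting components need not be linearly independent.

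\section{Training and Prediction Algorithms of GPs via KPs}

Let $A$ be a basis, and let $\boldsymbol\phi(t)$ be the vector of its functions at $t$. Substituting $(\BK+\sigma^2I)^{-1}=A^\top G^{-1}A$ in the usual formulas gives
\[
\mathbb E[y(t)\mid\BZ]=\boldsymbol\phi(t)^\top G^{-1}A\BZ,\qquad
\operatorname{Var}[y(t)\mid\BZ]=K(t,t)-\boldsymbol\phi(t)^\top G^{-1}\boldsymbol\phi(t).
\]
Up to a constant, the log-likelihood is
\[
-\tfrac12\bigl[\log\det G-\log\det(AA^\top)+(A\BZ)^\top G^{-1}A\BZ\bigr].
\]
With the basis in (b), prediction needs no linear solve. The basis in (a) need not be banded, but this costs nothing.

\begin{proposition}
With the basis of Algorithm~\ref{alg}, training and the log-likelihood take $O(m^2n)$ operations. The posterior mean and variance at a new point then take $O(m^2+\log n)$ operations.
\end{proposition}

\begin{proof}
Attach to each row the interval between the first and last nonzero indices of its relation. Appendix~\ref{app:a} shows that each index lies in at most $2m+1$ of these intervals. There are $O(mn)$ nonzero states in total, so \eqref{eq:partial} and \eqref{eq:local} give all of them, and $A\BK$, in $O(m^2n)$ operations.

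Column $k$ of $A$ and of $A\BK$ is supported on the rows whose intervals contain $k$. Hence $G$ and $AA^\top$ can be formed in $O(m^2n)$ operations, and their entries vanish unless the two intervals meet. Eliminate the rows in order of right endpoint. The remaining neighbors of a row all contain its right endpoint, so there are at most $2m$ of them and no fill occurs. Thus both Cholesky factors cost $O(m^2n)$. So do the entries of $G^{-1}$ for all pairs of intervals that meet, by the selected inversion recurrences of \cite{ET}. A prediction locates the gap and uses only its at most $2m$ active rows.
\end{proof}

\section{Conclusion}

Bounded bandwidth can fail for KP bases, but overlap at most $2m$ is always attainable. On quasi-uniform designs the sparsest bases are necessarily ill conditioned, and Theorem~\ref{thm:main} gives the order of the overlap needed for any prescribed improvement. We have not determined the best constants in (c), or the trade-off on strongly graded designs. Rounding errors in the construction of the bases are also outside our analysis.

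\appendix

\section{Technical Details for Arbitrary Designs}\label{app:A}

Write $d=2m$. For an interval of indices $J=[l,r]\subset[1,n]$, let
\[
V_J=\Bigl\{a\in\R^n:\ a_j=0\text{ for }j\notin J,\ \ \sum_{j\in J}a_jv_j=0\Bigr\}.
\]
By \eqref{eq:partial}, a vector $a\in V_J$ can be active only on gaps $l,\dots,r-1$. So $\phi_a(t_j)=0$ for $j\notin J$, and
\begin{equation}\label{eq:orth}
V_J\text{ is orthogonal to every vector supported outside }J .
\end{equation}

\subsection{The forward and backward equations}

In this subsection the model is the SDE \eqref{eq:SDE}. Components of vectors in $\R^m$ and $\R^d$ are numbered from $0$, and $e_j$ are the standard basis vectors.

On gap $k$ put $\zeta=\zeta_a$ and $\lambda=U^{-\top}\beta_k$. Then $\zeta'=F\zeta+e_{m-1}\lambda_{m-1}$ and $\lambda'=-F^\top\lambda$. At $t_k$, the function $\zeta$ is continuous and $\lambda$ jumps by $-a_ke_0$. Define $X=X^a$, with values in $\R^d$, by $X_i=\zeta_i$ and $X_{m+i}=(-1)^i\lambda_{m-1-i}$ for $0\le i<m$. Then $X_0=\phi_a$. With the convention $X_d=0$, on each gap we have
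\begin{equation}\label{eq:X}
\begin{aligned}
X_i'&=X_{i+1}&&(0\le i<m-1),\\
X_{m-1}'&=X_m-\textstyle\sum_{j<m}c_jX_j,\\
X_{m+i}'&=X_{m+i+1}+(-1)^ic_{m-1-i}X_m\quad&&(0\le i<m).
\end{aligned}
\end{equation}
At $t_k$, only $X_{d-1}$ jumps, by $(-1)^ma_k$.

For each $t$, the map $(\alpha_k,\beta_k)\mapsto X(t)$ is a linear bijection. So solutions of \eqref{eq:X} correspond to constant states, and the jump condition corresponds to \eqref{eq:step}. In particular, a piecewise solution with such jumps that vanishes outside $[t_l,t_r]$ equals $X^a$ for some $a\in V_{[l,r]}$.

Let $\Gamma(t,s)$ be the transition matrix of \eqref{eq:X}. The last $m$ equations form a closed system, so $\Gamma$ is block upper triangular, and its upper left block is the transition matrix of $F$. Put
\[
D_\ell=\operatorname{diag}(\ell^j/j!)_{j=0}^{d-1},\qquad
P(u)_{ij}=\binom ji u^{j-i}\ \ (j\ge i),\qquad P(u)_{ij}=0\ \ (j<i).
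\]

\begin{lemma}\label{lem:ode}
\begin{enumerate}
\item[(i)] If $0<\ell\le1$, $|u|\le1$ and $t,t+\ell u\in[t_0,T]$, then
\[
D_\ell\,\Gamma(t+\ell u,t)\,D_\ell^{-1}=P(u)+O(\ell),
\]
with a constant depending only on $m$ and $\max_j\|c_j\|_\infty$.
\item[(ii)] If $(\alpha,\beta)\ne0$, then $p^\top\alpha+q^\top\beta$ has finitely many zeros in $[t_0,T]$.
\item[(iii)] We have $a^\top\BK a=\beta_0^\top\Sigma_0\beta_0+\int_{t_0}^TX_m^2$, and $\BK$ is positive definite.
\item[(iv)] If $a\in V_{[1,n]}$ and $\psi$ is smooth, then $\sum_ia_i\psi(t_i)=\int_{t_0}^TX_m\,\CalL\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrix of \eqref{eq:X} is the upper shift plus a bounded lower triangular matrix. The rescaling multiplies entry $(i,j)$ by $\ell^{1+i-j}j!/i!$. The shift becomes the matrix with superdiagonal $1,2,\dots,d-1$, which generates $P(u)$. The lower triangular part becomes $O(\ell)$. Now apply Gronwall's inequality.

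(ii) The function is the component $X_0$ of a nonzero solution of \eqref{eq:X}. Fix $t$, and let $j$ be the first index with $X_j(t)\ne0$. By (i), $X_0(t\pm\ell)=(\pm\ell)^jX_j(t)/j!+O(\ell^{j+1})$. So zeros cannot accumulate at $t$.

(iii) On gap $k$ we have $X_m=\beta_k^\top U^{-1}e_{m-1}$. Hence
\[
\sum_ia_iy(t_i)=\beta_0^\top z(t_0)+\int_{t_0}^TX_m\,\mathrm dW,
\]
and taking variances gives the formula. If $X_m=0$, then \eqref{eq:X} gives $X_{m+1}=\dots=X_{d-1}=0$. So there are no jumps, and $a=0$.

(iv) By variation of constants, the last display also holds with $\psi$ in place of $y$, the initial derivatives of $\psi$ in place of $z(t_0)$, and $\CalL\psi\,\mathrm dt$ in place of $\mathrm dW$. Here $\beta_0=0$.
\end{proof}

\subsection{Proof of the Main Theorem, part (a)}\label{app:a}

\emph{The outputs form a basis.} No $v_k$ is zero, because $K(t_k,t_k)>0$. So the index $l$ in Algorithm~\ref{alg} exists. After each step, $\{v_j:j\in B\}$ is a basis of the span of the vectors processed so far. The $n+d$ vectors span $\R^d$, so there are exactly $n$ outputs. Each has at most $d+1$ nonzero entries.

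Call the first and last nonzero indices of a relation its \emph{start} and \emph{end}. The outputs have distinct ends, so they form a basis of the $n$-dimensional space of relations, and $A$ is invertible. They also have distinct starts, since an index removed from $B$ never returns. Therefore:
\begin{quote}
$(*)$ The start of a nontrivial combination of outputs is the least start among the outputs used. Its end is the greatest end among them.
\end{quote}

\emph{Overlap.} Say that an output \emph{crosses} $k$ if its start is at most $k$ and its end exceeds $k$. The partial sum $\sum_{j\le k}a_jv_j$ is zero for outputs that do not cross $k$. We claim that these partial sums are linearly independent for the outputs that do.

Suppose that a nontrivial combination $u$ of the crossing outputs has $\sum_{j\le k}u_jv_j=0$. Its truncation $u'$ to the indices $j\le k$ is then a relation. By $(*)$, $u'$ is nonzero and has the same start as a crossing output. By $(*)$ again, $u'$ is a combination of outputs with end at most $k$, and has the same start as one of those. This contradicts the distinctness of the starts, and proves the claim.

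Thus at most $d$ outputs cross any $k$. As the starts are distinct, each index lies between the start and the end, inclusive, of at most $d+1$ outputs. By \eqref{eq:partial}, an output is active exactly on the gaps it crosses, and $w_k(A)\le\operatorname{rank}x_k\le d$. The states of the rows of any basis $A'$ span the range of the linear map $x_k$. Hence $w_k(A')\ge\operatorname{rank}x_k\ge w_k(A)$.

\emph{Cost.} Maintain an invertible $d\times d$ matrix that sends the vectors $v_j$, $j\in B$, to distinct coordinate vectors. Applying it to $v_k$ decides the test and gives the $b_j$. One Gauss--Jordan pivot updates it. So each step costs $O(m^2)$.

\emph{The SDE case.} By Lemma~\ref{lem:ode}(ii) and \eqref{eq:step}, the KPs on $t_l,\dots,t_r$ are given by the nonzero elements of $V_{[l,r]}$. By $(*)$, such an element is a combination of outputs supported in $[l,r]$. If it is irreducible, each output used has start $l$ and end $r$. So only one output is used.

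Finally, the determinant of $d$ consecutive vectors $v_j$ has, up to sign, the form $\det[f_i(t_j)]$, where the $f_i$ are distinct components of $(q,-p)$. Expand along the last column. Induction on the size, Lemma~\ref{lem:ode}(ii) and Fubini's theorem show that it is nonzero for almost every design. Suppose all these determinants are nonzero. Then, after the first $d$ steps, the algorithm always removes the oldest index of $B$, since otherwise $d$ consecutive vectors would be dependent. So the $i$th output has start $i-m$ and end $i+m$, and no relation has a shorter span. This gives the last assertion of (a). \qed

\subsection{Proof of the Main Theorem, part (b)}\label{app:b}

Bisect $[1,n]$ repeatedly, as evenly as possible. The intervals of generation $g$ have $\lfloor n2^{-g}\rfloor$ or $\lceil n2^{-g}\rceil$ elements. Stop at generation $\bar g=\lceil\log_2(n/d)\rceil$, so that each leaf has at most $d$ elements.

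Let $J$ have children $J'$ and $J''$, separated by gap $k$. The kernel of $x_k$ on $V_J$ is $V_{J'}\oplus V_{J''}$, and this sum is orthogonal by \eqref{eq:orth}. Its orthogonal complement $\CalD_J$ in $V_J$ therefore has dimension at most $d$. Let $\CalR_J$ be the orthogonal complement of $V_J$ among the vectors supported in $J$. It also has dimension at most $d$. We obtain the orthogonal decomposition
\[
\R^n=\CalR_{[1,n]}\oplus\bigoplus_{J\text{ not a leaf}}\CalD_J\oplus\bigoplus_{J\text{ a leaf}}V_J .
\]
Take an orthonormal basis of each summand. Then $G=I$. On a given gap, only $\CalR_{[1,n]}$ and at most one summand from each generation can be active. So the overlap is at most $d(\bar g+2)=2m\lceil\log_2(2n/m)\rceil$.

To compute the basis, work upward from the leaves, each of which costs $O(m^3)$. By \eqref{eq:orth}, $\CalR_{J'}+\CalR_{J''}=\CalD_J\oplus\CalR_J$, and $\CalD_J$ is the kernel of $a\mapsto\sum_ja_jv_j$ on this space. For $a\in\CalR_{J'}$ and $b\in\CalR_{J''}$, with $J'$ the left child,
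\[
\langle a,b\rangle=\Bigl(\sum_ia_iq(t_i)\Bigr)^{\!\top}\Bigl(\sum_jb_jp(t_j)\Bigr).
\]
So orthonormal bases of $\CalR_{J'}$ and $\CalR_{J''}$ give those of $\CalD_J$ and $\CalR_J$ in $O(m^3+m^2|J|)$ operations. Summing over the tree gives the stated cost. \qed

\section{Technical Details for the Trade-off}\label{app:B}

We work in the setting of (c). Let $h$ be the length of the longest gap. Every gap has length in $[h/\rho,h]$, and $1/(n+1)\le h\le\rho/(n+1)$.

We write $f\lesssim g$ if $f\le C_0^m g$ for some $C_0$ depending only on $\rho$. This absorbs polynomial factors in $m$. The constants $C$, $C_1$ and $\ell_0$ may depend on $m$, $\rho$ and $\max_j\|c_j\|_\infty$, but on nothing else. We take $\ell_0\le1/9$ small enough to absorb the errors $O(\ell)$ from Lemma~\ref{lem:ode}(i) where indicated. In particular, the rescaled transition matrices there have norm $\lesssim1$ for $\ell\le\ell_0$. We then take $n_0$ large, so that among other things $dh\le\ell_0$.

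\subsection{The cost of a prescribed state}

Both bounds rest on one estimate: the least norm of a packet of width $\ell$ that has a given state at a given point. Define
\[
\tilde\sigma=\max\Bigl\{\sigma,\ \frac{m!\,d^m}{(d-1)!}h^{m-1/2}\Bigr\},\qquad
\Es(\ell)=m!^2\ell^{1-2m},\qquad
\En(\ell)=(d-1)!^2\tilde\sigma^2h\,\ell^{1-4m},
\]
and $E=\Es+\En$. The two terms are the contributions of the signal and of the noise. Define $\ell_*$ by $\En(\ell)/\Es(\ell)=(\ell_*/\ell)^{2m}$. The choice of $\tilde\sigma$ ensures that $\ell_*\ge dh$. For $0\le j<d$ put
\[
\gamma_j(\ell)=\Bigl(\frac{\ell_j^{\,j}}{j!}\Bigr)^2E(\ell_j),\qquad\text{where }
\ell_j=\begin{cases}\ell,&j<m,\\ \min(\ell,\ell_*),&j\ge m.\end{cases}
\]
Comparing exponents shows that, for $0<\ell\le\ell'$,
\begin{align}
\gamma_j(\ell)&\le(\ell'/\ell)^{4m-1}\gamma_j(\ell')&&\text{for all }j,\label{eq:up}\\
\gamma_j(\ell')&\le(\ell/\ell')^{m}\gamma_j(\ell)&&\text{for }j<m/2.\label{eq:down}
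\end{align}

The first lemma lets us replace $\sigma$ by $\tilde\sigma$. Its proof is a band-limited interpolation argument of the kind used in \cite{NW}.

\begin{lemma}\label{lem:norm}
For $a\in V_{[1,n]}$ we have $\|a\|^2\le\int_0^1X_m^2+\tilde\sigma^2|a|^2\lesssim\|a\|^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ode}(iii), $\|a\|^2=\int X_m^2+\sigma^2|a|^2$. Since $m!\,d^m/(d-1)!\le d\,2^m$, it suffices to show that $h^{2m-1}|a|^2\lesssim\int X_m^2$.

Let $\delta=h/\rho$ and $f(t)=\bigl(\sin(2t/\delta)/(2t/\delta)\bigr)^2$. Its Fourier transform satisfies $0\le\hat f\le\pi\delta/2$ and vanishes outside $[-4/\delta,4/\delta]$. The matrix $M=[f(t_i-t_j)]$ has unit diagonal, and its off-diagonal row sums are at most $2\sum_{k\ge1}(2k)^{-2}=\pi^2/12$. So $M\succeq(1-\pi^2/12)I$.

Put $b=M^{-1}a$ and $\psi=\sum_jb_jf(\cdot-t_j)$, so that $\psi(t_i)=a_i$. By Plancherel's theorem,
\[
\|\psi\|_{L^2(\R)}^2\le\frac{\pi\delta}2\,b^\top Mb\le9\delta|a|^2,\qquad
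\|\psi^{(j)}\|_{L^2(\R)}\le(4/\delta)^j\|\psi\|_{L^2(\R)}.
\]
For $n\ge n_0$ this gives $\|\CalL\psi\|_{L^2[0,1]}\le6(4/\delta)^m\delta^{1/2}|a|$. By Lemma~\ref{lem:ode}(iv), $|a|^2=\int X_m\,\CalL\psi$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Below, $\tau$ always denotes a point of $(0,1)$ that is not a design point.

\begin{lemma}[Extension]\label{lem:ext}
Let $dh\le\ell\le\ell_0$. Suppose there are at least $\lfloor\ell/h\rfloor$ design points on each side of $\tau$, and let $J$ index the nearest $\lfloor\ell/h\rfloor$ on each side. For every $x\in\R^d$ there is $a\in V_J$ with
\[
X^a(\tau)=x,\qquad\|a\|^2\lesssim\sum_j\gamma_j(\ell)x_j^2 .
\]
\end{lemma}

\begin{proof}
It suffices to obtain the bound $\|a\|^2\lesssim E(\ell)|D_\ell x|^2$. We can then apply it to each $x_je_j$ at the scale $\ell_j\in[dh,\ell]$, and add the results.

All points indexed by $J$ lie within distance $\ell$ of $\tau$. Let $\nu=\lfloor\ell/(dh)\rfloor\ge\ell/(2dh)$. Split the indices of the $d\nu$ nearest points to the left of $\tau$ into $\nu$ arithmetic progressions of step $\nu$ and length $d$. Let $s_1<\dots<s_d$ be the points of one progression, and put $u_i=(\tau-s_i)/\ell$. Then $|u_i|\le1$ and $|u_i-u_{i'}|\ge|i-i'|/(2\rho d)$.

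Start from $X=0$ and let $X_{d-1}$ jump by $b_i$ at $s_i$. By Lemma~\ref{lem:ode}(i),
\[
D_\ell X(\tau)=\frac{\ell^{d-1}}{(d-1)!}\sum_{i=1}^db_i\bigl(P(u_i)e_{d-1}+O(\ell)\bigr).
\]
The columns $P(u_i)e_{d-1}=\bigl(\binom{d-1}ju_i^{d-1-j}\bigr)_j$ form a Vandermonde matrix whose rows are multiplied by numbers at least $1$. The entries of its inverse are bounded by the coefficients of the Lagrange polynomials, and hence by
\[
\max_i\frac{2^{d-1}(2\rho d)^{d-1}}{(i-1)!\,(d-i)!}\le\frac{(8\rho d)^{d-1}}{(d-1)!}\le(8e\rho)^d .
\]
If $\ell_0$ is small, the perturbed matrix also has an inverse of norm $\lesssim1$. So we reach $X(\tau)=x$ with
\[
\sum_i|b_i|\lesssim(d-1)!\,\ell^{1-d}|D_\ell x| .
\]
The same argument, run backward from the right, returns $X$ to zero using a progression to the right of $\tau$. The resulting element of $V_J$ satisfies $|D_\ell X(t)|\lesssim|D_\ell x|$ for all $t$, and $X=0$ outside $[\tau-\ell,\tau+\ell]$.

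Pair the left progressions with the right ones, and let $a$ be the average of the $\nu$ resulting vectors. Then $X^a(\tau)=x$ and $\int(X_m^a)^2\lesssim\Es(\ell)|D_\ell x|^2$. The $\nu$ vectors use disjoint sets of design points, so
\[
\tilde\sigma^2|a|^2\lesssim\tilde\sigma^2\nu^{-1}(d-1)!^2\ell^{2-2d}|D_\ell x|^2\lesssim\En(\ell)|D_\ell x|^2 .
\]
Now apply Lemma~\ref{lem:norm}.
\end{proof}

\begin{lemma}[Trace]\label{lem:trace}
If $a\in V_{[l,r]}$ and $t_r-t_l\le\ell\le\ell_0$, then $\sum_j\gamma_j(\ell)X_j^a(\tau)^2\lesssim\|a\|^2$. For every $a\in V_{[1,n]}$ we have $\sum_j\gamma_j(\ell_0)X_j^a(\tau)^2\le C\|a\|^2$.
\end{lemma}

\begin{proof}
We may assume that $t_l<\tau<t_r$. Then $X(\tau)=(-1)^m\sum_{t_i<\tau}a_i\Gamma(\tau,t_i)e_{d-1}$, and at most $\rho\ell/h$ terms are nonzero. Lemma~\ref{lem:ode}(i) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:tr1}
\En(\ell)\,|D_\ell X(\tau)|^2\lesssim\tilde\sigma^2|a|^2 .
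\end{equation}
Next, $\zeta'=F\zeta+e_{m-1}X_m$ and $\zeta(t_l)=0$. Variation of constants gives, for $j<m$,
\[
\frac{\ell^j}{j!}|X_j(\tau)|\lesssim\frac{\ell^{m-1}}{(m-1)!}\int_{t_l}^\tau|X_m| ,
\]
and hence
\begin{equation}\label{eq:tr2}
\Es(\ell)\Bigl(\frac{\ell^j}{j!}X_j(\tau)\Bigr)^2\lesssim\int_0^1X_m^2\qquad(j<m).
\end{equation}
With Lemma~\ref{lem:norm}, these two estimates handle the terms $j<m$. If $\ell\le\ell_*$, then $E(\ell)\le2\En(\ell)$, and \eqref{eq:tr1} handles the terms $j\ge m$ as well.

Suppose instead that $\ell_*<\ell$, and put $\xi=(\ell_*^jX_j(\tau)/j!)_{j\ge m}$. Choose a sign such that $\tau\pm\ell_*\in[0,1]$. At most $2\rho\ell_*/h$ design points lie between $\tau$ and $\tau\pm\ell_*$. Since the last $m$ equations of \eqref{eq:X} are closed, for almost every $u\in[0,1]$ we have
\[
\frac{\ell_*^m}{m!}X_m(\tau\pm\ell_*u)=\sum_{j=m}^{d-1}\binom jm(\pm u)^{j-m}\xi_j+O(\ell_0)|\xi|+\eta(u).
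\]
Here $\eta$ collects the jumps, and $\eta(u)^2\lesssim\tilde\sigma^2|a|^2/\En(\ell_*)$ as in \eqref{eq:tr1}.

The coefficients of a polynomial of degree less than $m$ are $\lesssim$ its $L^2[0,1]$ norm. To see this, expand in shifted Legendre polynomials, whose coefficients in degree $k$ have modulus $\binom ki\binom{k+i}i\le8^k$. Take $L^2$ norms in $u$ and absorb the term $O(\ell_0)|\xi|$. This gives
\[
|\xi|^2\lesssim\frac{\int_0^1X_m^2}{\Es(\ell_*)}+\frac{\tilde\sigma^2|a|^2}{\En(\ell_*)}\lesssim\frac{\|a\|^2}{E(\ell_*)},
\]
which is the required bound for $j\ge m$.

Now let $a\in V_{[1,n]}$ be arbitrary. The proofs of \eqref{eq:tr1} and \eqref{eq:tr2} apply at $\ell=1$, with $\le C$ in place of $\lesssim$. After increasing $C$, both estimates therefore hold at $\ell=\ell_0$. The rest of the argument does not use the support of $a$, so the second assertion follows.
\end{proof}

\subsection{Proof of the Main Theorem, part (c): lower bound}

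Let $A$ have rows $a^1,\dots,a^n$ and $\kappa(A)\le\kappa$. Multiply $A$ by a scalar so that $I\preceq G\preceq\kappa I$. The operator $f\mapsto\sum_i\langle f,a^i\rangle a^i$ has the same eigenvalues as $G$, so
\begin{equation}\label{eq:frame}
\|a^i\|^2\le\kappa,\qquad\sum_i\langle f,a^i\rangle^2\ge\|f\|^2\quad(f\in\R^n).
\end{equation}
Let $S_i$ be the union of the gaps on which $a^i$ is active, and let $s_i>0$ be its measure. Then $\bar w(A)=\sum_is_i$. We prove an inequality for the $s_i$ at each scale, and then integrate over the scales.

\emph{Step 1: a test space at scale $\ell$.} Fix $\ell\in[dh,\ell_0]$, and let $N=\lfloor1/(9\ell)\rfloor\ge1/(18\ell)$. Let $\theta$ be uniform on $[0,1]$, and put
\[
\tau_\nu=\tfrac13+3\ell(\nu-1+\theta)\in[\tfrac13,\tfrac23]\qquad(1\le\nu\le N).
\]
Almost surely, none of these is a design point. Define the linear map
\[
\Lambda a=\bigl(\gamma_j(\ell)^{1/2}X_j^a(\tau_\nu)\bigr)_{0\le j<m/2,\ 1\le\nu\le N}.
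\]
Apply Lemma~\ref{lem:ext} at each $\tau_\nu$. The resulting vectors lie in spaces $V_J$ with disjoint $J$. They are mutually orthogonal, and each has zero state at the other test points. So every vector $\xi$ has a preimage under $\Lambda$ of squared norm $\lesssim|\xi|^2$. Let $\Pi$ be the orthogonal projection onto $Q=(\ker\Lambda)^\perp$. Since $\Pi a$ is the preimage of $\Lambda a$ of least norm,
\begin{equation}\label{eq:Q}
\dim Q=\lceil m/2\rceil N\ge\frac m{36\ell},\qquad\|\Pi a\|^2\lesssim|\Lambda a|^2 .
\end{equation}

\emph{Step 2: the basis must cover $Q$.} Let $k$ be the number of rows with $\|\Pi a^i\|>1$. The subspace of $Q$ orthogonal to these rows has dimension at least $\dim Q-k$. Sum the second inequality of \eqref{eq:frame} over an orthonormal basis of that subspace. This shows that the remaining rows satisfy $\sum\|\Pi a^i\|^2\ge\dim Q-k$. Hence
\begin{equation}\label{eq:cover}
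\sum_i\min\{1,\|\Pi a^i\|^2\}\ge\frac m{36\ell}.
\end{equation}

\emph{Step 3: rows of small support contribute little.} Suppose that $s_i\le\ell$. Consider a maximal run of active gaps of $a^i$ that contains some $\tau_\nu$. The run has length at most $s_i$, so it contains no other test point, and it contains neither gap $0$ nor gap $n$. Say it consists of gaps $l,\dots,r-1$.

The states of $a^i$ on gaps $l-1$ and $r$ vanish. So the restriction of $a^i$ to $[l,r]$ lies in $V_{[l,r]}$, and it has the same states as $a^i$ on the run. Different runs give disjoint index intervals. By \eqref{eq:orth}, these restrictions are orthogonal to each other and to the rest of $a^i$. Their squared norms therefore sum to at most $\kappa$.

Apply Lemma~\ref{lem:trace} to each restriction at the scale $s_i$, and use \eqref{eq:down}. This gives $|\Lambda a^i|^2\lesssim\kappa(s_i/\ell)^m$. By \eqref{eq:Q},
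\begin{equation}\label{eq:small}
\|\Pi a^i\|^2\le(\Theta s_i/\ell)^m,\qquad\Theta=C_0\kappa^{1/m},
\end{equation}
where $C_0\ge1$ depends only on $\rho$.

\emph{Step 4: averaging.} For any row, $\Pi a^i=0$ unless some $\tau_\nu$ lies in $S_i$. This event has probability at most $s_i/\ell$. If $\ell\ge\Theta s_i$, then \eqref{eq:small} applies and gives $\|\Pi a^i\|^2\le\Theta s_i/\ell$. Therefore
\[
\mathbb E_\theta\min\{1,\|\Pi a^i\|^2\}\le
\begin{cases}
1,&\ell\le s_i,\\
s_i/\ell,&s_i<\ell\le\Theta s_i,\\
\Theta s_i^2/\ell^2,&\ell>\Theta s_i .
\end{cases}
\]
The right side has integral $s_i(2+\log\Theta)$ over $\ell\in(0,\infty)$. Take expectations in \eqref{eq:cover}, insert this bound, and integrate over $\ell\in[dh,\ell_0]$. We obtain
\[
\frac m{36}\log\frac{\ell_0}{dh}\le\bar w(A)\Bigl(2+\log C_0+\frac{\log\kappa}m\Bigr).
\]
For $n\ge n_0$, the logarithm on the left is at least $\frac12\log n$. So $\bar w(A)$ is at least $m^2\log n/(m+\log\kappa)$ times a positive constant depending only on $\rho$.

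Finally, Lemma~\ref{lem:ext} shows that $x_k$ has rank $d$ on every gap that meets $[\frac13,\frac23]$. Hence $\bar w(A)\ge2m/3$. Averaging the two estimates proves the lower bound. \qed

\subsection{Proof of the Main Theorem, part (c): upper bound}

We use the bisection tree of Appendix~\ref{app:b}, now stopped at generation $\bar g=\lfloor\log_2(n/d)\rfloor$. Each leaf has between $d$ and $2d$ elements. We save overlap by passing several generations in one step.

\emph{One step.} Let $J$ be an interval of generation $g$. Let $J_1,\dots,J_R$ be its descendants of generation $g'>g$, from left to right, so that $R=2^{g'-g}$. Writing $\ominus$ for the orthogonal complement, put
\[
\CalD=V_J\ominus\bigoplus_{i=1}^RV_{J_i},\qquad
\CalN_i=V_{J_i\cup J_{i+1}}\ominus(V_{J_i}\oplus V_{J_{i+1}})\quad(1\le i<R).
\]
By \eqref{eq:orth}, $\CalN_i\subset\CalD$. Fix a point $\tau_i$ in the gap between $J_i$ and $J_{i+1}$. The map $a\mapsto X^a(\tau_i)$ is injective on $\CalN_i$ and zero on $\CalN_{i'}$ for $i'\ne i$. So $\dim\CalN_i\le d$, and the sum of the $\CalN_i$ is direct.

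Let $\ell=\lfloor n2^{-g'}\rfloor h\ge dh$, and suppose that $\ell\le\ell_0$. Given $a\in\CalD$, Lemma~\ref{lem:ext} provides an element of $V_{J_i\cup J_{i+1}}$ with the same state as $a$ at $\tau_i$. Let $b^i$ be its projection onto $\CalN_i$. Projection preserves this state and does not increase the norm, so
\begin{equation}\label{eq:bi}
\|b^i\|^2\lesssim\sum_j\gamma_j(\ell)X_j^a(\tau_i)^2 .
\end{equation}
The vector $a-\sum_ib^i$ has zero state at every $\tau_i$. It lies both in $\bigoplus_iV_{J_i}$ and in $\CalD$, so it is zero. Thus $\CalD$ is the direct sum of the $\CalN_i$.

Take the union of orthonormal bases of the $\CalN_i$ as a basis of $\CalD$, and let $G_{\CalD}$ be its Gram matrix. At most $2d$ of these vectors are active on any gap. Since $\CalN_i\perp\CalN_{i'}$ for $|i-i'|\ge2$, separating even and odd $i$ gives $G_{\CalD}\preceq2I$. If $R=2$, then $\CalD=\CalN_1$ and $G_{\CalD}=I$, with no condition on $\ell$.

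\emph{The least eigenvalue.} Let $g_0=\lceil\log_2(2\rho/\ell_0)\rceil$. For $n\ge n_0$ we have $g_0<\bar g$, and every interval $J$ of generation at least $g_0$ satisfies $|J|h\le\rho2^{-g_0}+h\le\ell_0$.

For a step with $g\ge g_0$, apply Lemma~\ref{lem:trace} at the scale $\ell'=|J|h\le2R\ell$. With \eqref{eq:bi} and \eqref{eq:up}, it gives $\|b^i\|^2\lesssim R^{4m-1}\|a\|^2$. Summing over $i$ yields
\begin{equation}\label{eq:block}
G_{\CalD}\succeq C_0^{-m}R^{-4m}I
\end{equation}
for some $C_0\ge1$ depending only on $\rho$.

For the step from generation $0$ to $g_0$, we have $2^{-g_0-2}\le\ell\le\ell_0$. The second part of Lemma~\ref{lem:trace}, with \eqref{eq:bi} and \eqref{eq:up}, gives $G_{\CalD}\succeq C_1^{-1}I$ for some $C_1\ge1$.

\emph{Choice of steps.} Put
\[
\Delta=\max\Bigl\{1,\Bigl\lfloor\frac1{4m}\log_2\frac{\kappa}{2C_0^m}\Bigr\rfloor\Bigr\}.
\]
Then $m^{-1}\log_2\kappa\le8\Delta+\log_2(2C_0)$, so $\Delta\ge c(1+m^{-1}\log\kappa)$ with $c=c(\rho)>0$.

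If $\kappa\ge2C_1$, pass from generation $0$ to $g_0$ in one step. Otherwise use $g_0$ steps of length one. In that case $\kappa<2C_1$, so $g_0\le\log n/(1+m^{-1}\log\kappa)$ for $n\ge n_0$. Then pass from $g_0$ to $\bar g$ in steps of length $\Delta$, the last possibly shorter. The total number of steps is
\[
k\le2+\Bigl(1+\frac1{c\log2}\Bigr)\frac{\log n}{1+m^{-1}\log\kappa}.
\]

The spaces $\CalD$ from all steps, the spaces $V_J$ of the leaves, and $\CalR_{[1,n]}$ form an orthogonal decomposition of $\R^n$. Use orthonormal bases for the last two kinds of summand. The Gram matrix of the resulting basis $A$ is block diagonal. If $\kappa<2$, all steps have length one and $G=I$. If $\kappa\ge2$, then \eqref{eq:block} and the choice of steps put the eigenvalues of every block in $[2/\kappa,2]$. In both cases $\kappa(A)\le\kappa$.

On any gap, each step contributes at most $2d$ active rows, the leaves at most $2d$, and $\CalR_{[1,n]}$ at most $d$. Hence
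\[
w(A)\le2dk+3d\le C_\rho\Bigl(m+\frac{m^2\log n}{m+\log\kappa}\Bigr).
\]
Since $\bar w\le w$ for every basis, this completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
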